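\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\title{\LARGE \bf Quadratic and Cubic Misclassification Exponents\\ for Clustering Random Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for clustered system identification start from approximately correct models and give a misclassification exponent that is linear in the amount of local data. We determine the optimal exponent, with no initial models, for a family of random, input-free systems with isotropic Gaussian noise. The family interpolates between Gaussian and scaled orthogonal transition matrices, and its two scalar parameters are known. Suppose that each system supplies $N$ rollouts of length $T$, that the two smallest clusters have $m$ and $m+1$ members, and that the state dimension exceeds a polynomial in the total number of samples. The optimal exponent is then $mN^2D_T$ to leading order, with $D_T$ explicit. It grows like $T^2$ throughout the family, with two exceptions: $D_T\sim\frac12T^2\log T$ for orthogonal dynamics, and $D_T\sim\frac13T^3\log\lambda$ for orthogonal dynamics scaled by $\lambda>1$. In the last case, for fixed $N$, recovering an arbitrary partition of $M$ systems has a sharp threshold at rollout length $(6\log M/(N^2\log\lambda))^{1/3}$. A simple pairwise test attains it whenever the dimension grows faster than $(\log M)^{2/3}$.
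\end{abstract}

\section{Introduction}

A linear model can be learned from fewer local experiments when several systems with the same dynamics share their data. If the dynamics differ, the pooled estimate is biased \citep{wang}. Clustered system identification avoids this bias by first deciding which systems belong together. Its cost is the probability that this decision is wrong.

\citet{toso} alternate between assigning each system to its best-fitting model and updating the models. They assume a warm start and more rollouts per system than states. Their misclassification bound decays exponentially in the number of rollouts and does not decrease with the rollout length. They leave the removal of the warm start as future work. Later bounds have exponents linear in the number of local samples, given either a warm start \citep{fallah} or a known list of candidate models \citep{chatz}.

Other methods need no initial models. They compare autocovariances of mixing trajectories \citep{chen}, eigenvalues \citep{hsu}, or covariance eigenspaces \citep{ali}, or they first learn the whole mixture from many trajectories \citep{bakshi}. These works give sufficient conditions for clustering. They do not determine how fast the error of the best rule decays.

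We answer this question for a family of examples. Each cluster draws its $n\times n$ transition matrix independently as $\lambda(\sqrt{1-\eta^2}\,O+\eta G/\sqrt n)$, where $O$ is a uniformly random orthogonal matrix and $G$ is a standard Gaussian matrix. The parameter $\lambda$ sets the growth rate, and $\eta$ sets the distance from a scaled isometry.

\begin{theorem} (main result, informal) Consider this family with known $(\lambda,\eta)$, no input, and unit Gaussian noise. Suppose that the clusters are nearly balanced and that $n$ is polynomially large in the total number of samples. The smallest achievable misclassification probability is
\[
\exp\big(-(1+o(1))\times\text{\# systems per cluster}\times(\text{\# trajectories})^2\times D_T\big),
\]
provided this exponent is much larger than the logarithm of the number of systems. As the trajectory length $T$ grows,
\[
D_T\sim\begin{cases}\text{const.}\times T^2, & \eta>0\text{ or }\lambda<1,\\ \frac12T^2\log T, & \eta=0,\ \lambda=1,\\ \frac13T^3\log\lambda, & \eta=0,\ \lambda>1.\end{cases}
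\]
\end{theorem}

On this family, the clustering guarantee of \citet{toso} can therefore be improved a long way. No warm start is needed, one rollout per system suffices, and the exponent is superlinear in the local data and proportional to the cluster size. The lower bound shows where the improvement ends. In particular, a larger dimension gives no further gain, although the clusters differ in order $n$ directions.

The faster-than-linear growth has a simple source. Two trajectories have about $T^2$ cross inner products, and each one tests whether the same matrix drives both. A common scaled isometry preserves these inner products up to a known factor. When the states grow geometrically, the noise disturbs this conservation law by an exponentially small relative amount. A typical inner product then contributes order $T$ to the exponent.

The quadratic order has a static precedent: in high-dimensional Gaussian mixtures, the exponent is quadratic in the squared separation and linear in the number of points \citep{ndaoud}. Our proof also builds on two known ideas. Gram matrices of independent high-dimensional Gaussian vectors are nearly Gaussian \citep{jiang,bubeck}, and the R\'enyi divergence of order $1/2$ governs the error in weighted block models \citep{zhang,xu}. To our knowledge, the reduction for trajectories, the exact exponent, and the super-quadratic regimes are new.

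\emph{Contributions}: For the family above and in high dimension, we reduce clustering to a Gaussian block model, accurately enough to preserve exponentially small probabilities (Lemma \ref{lem:compare}). This gives matching finite-sample bounds (Theorem \ref{thm:main}) with explicit constants (Proposition \ref{prop:growth}). For expanding isometries, we give a polynomial-time test with a cubic exponent once $n\gg T^2$ (Theorem \ref{thm:pair}). We also prove a sharp threshold on the rollout length when cluster sizes are unrestricted (Corollary \ref{cor:cube}).

\subsection{Notation}

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $[M]=\{1,\dots,M\}$, and $\PP f$ for the expectation of $f$ under a law $\PP$. Logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line. The indices $i$, $j$, and $l$ refer to systems, clusters, and rollouts, while $s$ and $t$ refer to time.

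\section{Problem Formulation and Algorithm}

Let $\cC=\{\cC_1,\dots,\cC_K\}$ be an unknown partition of $[M]$. A system $i\in\cC_j$ produces $N$ rollouts
\begin{equation}\label{eq:sys}
x^{(i)}_{l,t+1}=A_jx^{(i)}_{l,t}+w^{(i)}_{l,t},\qquad l\in[N],\quad t=0,\dots,T-1,
\end{equation}
where all initial states and noise vectors are independent $\cN(0,I_n)$. This is the model of \citet{toso} with unit variances and a zero input matrix. For known $\lambda>0$ and $\eta\in[0,1]$, the cluster matrices are
\begin{equation}\label{eq:ens}
A_j=\lambda\Big(\sqrt{1-\eta^2}\,O_j+\frac{\eta}{\sqrt n}\,G_j\Big).
\end{equation}
Here $O_j$ is Haar orthogonal and $G_j$ has i.i.d.\ $\cN(0,1)$ entries. These matrices are independent of each other, of the initial states, and of the noise. For large $n$ the clusters are separated, since $\|(A_j-A_{j'})z\|$ concentrates around $\sqrt2\lambda$ for a fixed unit vector $z$.

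\begin{problem}
Let $\mathcal P$ be the set of partitions of $[M]$ into $K$ clusters, each of size at least $m$. Determine
\[
R^\star=\inf_{\widehat\cC}\ \max_{\cC\in\mathcal P}\ \PP_\cC\{\widehat\cC\ne\cC\},
\]
where the infimum is over all rules, possibly randomized, that see the rollouts of every system.
\end{problem}

Probabilities include the draw of \eqref{eq:ens}. Our upper bounds are thus average-case in the matrices, while our lower bounds also hold in the worst case over matrices.

\begin{definition}\label{def:D}
Let $\gamma_t=\sum_{k=0}^t\lambda^{2k}$ and $a_t=\sqrt{1-1/\gamma_t}$, so that $a_0=0$. For $0\le s,t\le T$, put
\[
\rho_{st}=a_sa_t,\qquad \sigma_{st}=\sqrt{1-(1-\eta^2)^2\rho_{st}^2}.
\]
Let $p_{st}=2$ if $\min(s,t)=0$, and $p_{st}=1+\sigma_{st}^2+\rho_{st}^2(1-1/p_{s-1,t-1})$ otherwise. Define
\[
D_T=\sum_{s,t=1}^T\log\frac{p_{st}}{2\sigma_{st}},\qquad V_T=\sum_{s,t=1}^T\log\frac1{\sigma_{st}},\qquad E=mN^2D_T .
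\]
\end{definition}

Normalize each state as $\xi_t=x_t/\sqrt{\gamma_t}$. For two distinct rollouts $\xi$ and $\xi'$, define their \emph{block} of inner products and its \emph{residuals} by
\begin{equation}\label{eq:res}
H_{st}=\frac{\langle\xi_s,\xi'_t\rangle}{\sqrt n},\qquad \varepsilon_{st}=\frac{H_{st}-\rho_{st}H_{s-1,t-1}}{\sigma_{st}},\qquad 0\le s,t\le T,
\end{equation}
where $\varepsilon_{st}=H_{st}$ if $\min(s,t)=0$. Let $P$ be the law on $\RR^{(T+1)^2}$ under which the $\varepsilon_{st}$ are i.i.d.\ $\cN(0,1)$. Let $Q$ be the law under which the $H_{st}$ are i.i.d.\ $\cN(0,1)$. Algorithm \ref{alg} uses the data only through these blocks.

\begin{algorithm}[h]
\caption{\texttt{Clustering from Inner Products}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} all rollouts, $(\lambda,\eta)$, and either $(K,m)$ or a threshold $\vartheta>0$.
\State For each pair of systems $i<i'$, compute \eqref{eq:res} for their $N^2$ pairs of rollouts.
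\State \textbf{Likelihood rule (LR):}
\State \quad let $\ell_{ii'}$ be the sum of $\log(dP/dQ)$ over these $N^2$ blocks,
\State \quad \textbf{return} a partition in $\mathcal P$ that maximizes the sum of $\ell_{ii'}$ over pairs in a common cluster.
\State \textbf{Pairwise test (PT):}
\State \quad link $i$ and $i'$ if every residual in these $N^2$ blocks satisfies $|\varepsilon_{st}|\le\vartheta$,
\State \quad \textbf{return} the connected components.
\end{algorithmic}
\end{algorithm}

\begin{remark}
LR searches over partitions and serves to locate the statistical limit. PT takes $O(nM^2N^2T^2)$ arithmetic operations and needs neither $K$ nor $m$.
\end{remark}

\begin{assume}\label{as:dim}
For a sufficiently large universal constant $C$, $\;n\ge CT^6\big((MNT)^2+E\big)^3$.
\end{assume}

Since $p_{st}\le3$ and $\sigma_{st}^2\ge1/\gamma_T$, this requirement is polynomial in $MNT$ for fixed $\lambda$. We have not optimized its degree, and only Theorem \ref{thm:main} uses it. In this regime the models cannot be identified. Some unit vector $z$ is orthogonal to all observed states, and replacing $A_j$ by $A_j(I-2zz^\top)$ changes neither the prior nor the likelihood.

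\section{Theoretical Guarantees}

\subsection{The Optimal Probability of Misclassification}

Let $\Xi$ have the normalized states of all systems as its columns, and let $H=(\Xi^\top\Xi-nI)/\sqrt n$. Under every partition, the law of $\Xi$ is invariant under a common orthogonal transformation of the states. Given $H$, the matrix $\Xi$ is therefore a uniformly random rotation of a fixed configuration, whatever the partition. Hence $H$ is sufficient, and we may regard $\PP_\cC$ as its law.

\begin{lemma}\label{lem:compare}
For each partition $\cC$ there is a Gaussian law $\QQ_\cC$ for $H$ with the following properties.
\begin{enumerate}
\item[(a)] Blocks of different unordered pairs of rollouts are independent. A block between two different systems has law $P$ if they share a cluster and law $Q$ otherwise. The laws of the remaining blocks do not depend on $\cC$.
\item[(b)] If $x\ge16(MNT)^2$ and $n\ge CT^6x^3$, then every measurable $f$ with values in $[0,1]$ satisfies
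\[
\PP_\cC f\le2\,\QQ_\cC f+e^{-x}\qquad\text{and}\qquad\QQ_\cC f\le2\,\PP_\cC f+e^{-x}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:compare}. An ordinary central limit theorem would not suffice here, because both the probabilities of interest and the variances $\sigma_{st}^2$ can be exponentially small. We instead write $H$ as an exactly linear function of well-scaled variables and compare the densities of those variables.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:dim}, LR fails with probability at most $3(2MK)^8e^{-E}$ for every $\cC\in\mathcal P$. Suppose also that some partition in $\mathcal P$ has a cluster of size $m$ and a cluster of size $m+1$. Then
\[
\tfrac18\,e^{-E-\sqrt{2E}}\ \le\ R^\star\ \le\ 3(2MK)^8e^{-E}.
\]
In particular, $-\log R^\star=(1+o(1))\,mN^2D_T$ whenever $E/\log M\to\infty$.
\end{theorem}

We prove the theorem in Appendix \ref{app:main}. The size condition holds if $K\ge2$ and $M=Km+1$, or if $K\ge3$ and $M>Km$. The theorem covers many systems with short rollouts as well as few systems with long ones. For example, $D_1>0$, so for fixed $(\lambda,\eta)$ one transition per system suffices under Assumption \ref{as:dim} when $m/\log M\to\infty$.

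\begin{prop}\label{prop:growth}
Fix $(\lambda,\eta)$ and let $T\to\infty$. Then $D_T=V_T+O(T^2)$, and the following hold.
\begin{enumerate}
\item[(a)] If $\eta=0$ and $\lambda>1$, then $D_T=\frac13T^3\log\lambda+O(T^2)$.
\item[(b)] If $\eta=0$ and $\lambda=1$, then $D_T=\frac12T^2\log T+O(T^2)$.
\item[(c)] Otherwise, with $\rho=\min(\lambda^2,1)$, $\sigma^2=1-(1-\eta^2)^2\rho^2$, and $S=1+\rho^2+\sigma^2$,
\[
\frac{D_T}{T^2}\to\log\frac{S+\sqrt{S^2-4\rho^2}}{4\sigma}>0 .
\]
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:growth}. Large states alone do not give the cubic rate. For every $\eta>0$, the limit in (c) is the same for all $\lambda\ge1$. Geometric growth changes the leading term only when it is paired with an exact conservation law.

\subsection{The Sharp Rollout Length for Expanding Isometries}

For $\eta=0$, a direct argument works in much smaller dimension and for any number of systems.

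\begin{theorem}\label{thm:pair}
Let $\eta=0$, $L=N(T+1)$, and $n\ge6L(T+1)$. For every partition of $[M]$ and every $\vartheta>0$, PT fails with probability at most
\[
M^2\left[6L^2e^{-\vartheta}+\exp\Big(-N^2V_T+L^2\log\vartheta+\frac{6L^3(T+1)^2}{n}\Big)\right].
\]
If $\lambda>1$ and $N$ are fixed, $\vartheta=N^2V_T$, $T\to\infty$, and $n/T^2\to\infty$, this bound equals
\[
M^2\exp\big(-(\tfrac13+o(1))N^2T^3\log\lambda\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:pair}. The order $T^2$ in the condition on $n$ cannot be lowered. Consider the unit-volume cube on which all state coordinates of one system lie in $[-\frac12,\frac12]$. On it, the density of that system's rollouts is at least $\exp(-C(1+\lambda^2)nNT)$ for every transition matrix of norm $\lambda$. No rule, even one that is told the matrices, distinguishes two partitions that differ only in this system with both errors below half of this value. A cubic exponent is thus impossible when $n=o(T^2)$.

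\begin{corollary}\label{cor:cube}
Fix $\eta=0$, $\lambda>1$, $N\ge1$, and $\epsilon\in(0,1)$. Let $M\to\infty$ with $n/(\log M)^{2/3}\to\infty$, and put
\[
T^\star=\Big(\frac{6\log M}{N^2\log\lambda}\Big)^{1/3}.
\]
\begin{enumerate}
\item[(a)] If $T\ge(1+\epsilon)T^\star$, run PT on the first $\lceil(1+\epsilon)T^\star\rceil$ steps with the threshold of Theorem \ref{thm:pair}. It succeeds with probability tending to one, uniformly over all partitions.
\item[(b)] If $T\le(1-\epsilon)T^\star$, then for every rule there is a partition with $K=M-1$ on which its success probability tends to zero.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:cube}. Part (a) allows clusters that are large enough for identification. When PT succeeds, least squares on the recovered clusters coincides with least squares on the true ones.

\section{Numerical Illustration}

The table evaluates the leading term of $D_T$ from Proposition \ref{prop:growth}. These are values of the formulas, not simulation results.
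\begin{center}
\begin{tabular}{l|cccc}
 & $\lambda=0.5$ & $\lambda=0.9$ & $\lambda=1$ & $\lambda=2$\\\hline
$\eta=1$ & $0.016\,T^2$ & $0.174\,T^2$ & $0.269\,T^2$ & $0.269\,T^2$\\
$\eta=0.1$ & $0.016\,T^2$ & $0.294\,T^2$ & $1.406\,T^2$ & $1.406\,T^2$\\
$\eta=0$ & $0.016\,T^2$ & $0.302\,T^2$ & $0.5\,T^2\log T$ & $0.231\,T^3$
\end{tabular}
\end{center}
For strongly damped systems the noise dominates, and the three rows nearly agree. The conservation law becomes valuable near the stability boundary. Beyond that boundary, the constant for Gaussian matrices stays at $\log\frac{3+\sqrt5}{4}$.

\section{Conclusions and Future Work}

For the random family \eqref{eq:ens} in high dimension, we determined the optimal misclassification exponent without a warm start. It is linear in the cluster size, quadratic in the number of rollouts, and between quadratic and cubic in their length. We do not know whether a polynomial-time rule attains the full exponent $E$, or how far Assumption \ref{as:dim} can be weakened. It would also be useful to treat inputs, and other structures with conservation laws, such as symmetric or symplectic dynamics.

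\begin{thebibliography}{99}\small
\bibitem[Ali et al.(2026)]{ali} A.~Ali, D.~Maity, and A.~Arafa. Eigenspace-based clustering for personalized system identification. arXiv:2606.20811, 2026.
\bibitem[Bakshi et al.(2023)]{bakshi} A.~Bakshi, A.~Liu, A.~Moitra, and M.~Yau. Tensor decompositions meet control theory: Learning general mixtures of linear dynamical systems. arXiv:2307.06538, 2023.
\bibitem[Bolthausen(2014)]{bolt} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem[Bubeck et al.(2016)]{bubeck} S.~Bubeck, J.~Ding, R.~Eldan, and M.~R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms}, 2016.
\bibitem[Chatzikiriakos and Iannelli(2026)]{chatz} N.~Chatzikiriakos and A.~Iannelli. Finite-sample LTI system identification from a misspecified finite model set. arXiv:2610.40387, 2026.
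\bibitem[Chen and Poor(2022)]{chen} Y.~Chen and H.~V. Poor. Learning mixtures of linear dynamical systems. arXiv:2201.11211, 2022.
\bibitem[Diaconis and Evans(2001)]{de} P.~Diaconis and S.~N. Evans. Linear functionals of eigenvalues of random matrices. \emph{Trans. Amer. Math. Soc.}, 2001.
\bibitem[Eaton(1989)]{eaton} M.~L. Eaton. \emph{Group Invariance Applications in Statistics}. IMS, 1989.
\bibitem[Fallah et al.(2025)]{fallah} K.~Fallah, L.~F. Toso, and J.~Anderson. Adversarially robust multitask adaptive control. arXiv:2511.05444, 2025.
\bibitem[Hsu et al.(2019)]{hsu} C.~C.-Y. Hsu, M.~Hardt, and M.~Hardt. Linear dynamics: Clustering without identification. arXiv:1908.01039, 2019.
\bibitem[Jiang and Li(2015)]{jiang} T.~Jiang and D.~Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.}, 2015.
\bibitem[Laurent and Massart(2000)]{lm} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
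\bibitem[Ndaoud(2022)]{ndaoud} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.}, 2022.
\bibitem[Rangan et al.(2019)]{rangan} S.~Rangan, P.~Schniter, and A.~K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem[Toso et al.(2023)]{toso} L.~F. Toso, H.~Wang, and J.~Anderson. Learning personalized models with clustered system identification. arXiv:2304.01395, 2023.
\bibitem[Wang et al.(2022)]{wang} H.~Wang, L.~F. Toso, and J.~Anderson. FedSysID: A federated approach to sample-efficient system identification. arXiv:2211.14393, 2022.
\bibitem[Xu et al.(2020)]{xu} M.~Xu, V.~Jog, and P.-L. Loh. Optimal rates for community estimation in the weighted stochastic block model. \emph{Ann. Statist.}, 2020.
\bibitem[Zhang and Zhou(2016)]{zhang} A.~Y. Zhang and H.~H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 2016.
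\end{thebibliography}

\newpage
\section{Appendix}

We use three standard facts throughout.

\emph{Conditioning} \citep{bolt,rangan}. Suppose that $O_j$, or $G_j/\sqrt n$, has been observed only through its action on adaptively chosen vectors. Let these be the columns of $Z$, with images $V$. Decompose the next vector as $z=Zc+z^\perp$ with $Z^\top z^\perp=0$, and put $\tau=\|z^\perp\|/\sqrt n$. Given the past, the image of $z$ is
\begin{equation}\label{eq:cond}
Vc+\tau e .
\end{equation}
For $G_j/\sqrt n$, the vector $e$ is $\cN(0,I_n)$. For $O_j$, it is uniform on the sphere of radius $\sqrt n$ in $\mathrm{range}(V)^\perp$.

\emph{Chi-square tails} \citep{lm}. Each of the events $\chi^2_k>k+2\sqrt{kx}+2x$ and $\chi^2_k<k-2\sqrt{kx}$ has probability at most $e^{-x}$.

\emph{Gamma ratios.} The bounds $\log(u-1)\le(\log\Gamma)'(u)\le\log u$ give
\begin{equation}\label{eq:gamma}
(u-1)^v\le\Gamma(u+v)/\Gamma(u)\le(u+v)^v\qquad(u>1,\ v\ge0).
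\end{equation}

\subsection{Proof of Lemma \ref{lem:compare}}\label{app:compare}

\paragraph{An exact linear representation.} Index the states by $\alpha$, and let $\alpha^-$ be the predecessor of $\alpha$ in its rollout. Put $b_t=\gamma_t^{-1/2}$, so that $a_t^2+b_t^2=1$. A state at time $t\ge1$ in cluster $j$ is
\begin{equation}\label{eq:atoms}
\xi_\alpha=a_t\sqrt{1-\eta^2}\;o_\alpha+a_t\eta\,g_\alpha+b_tw_\alpha,\qquad o_\alpha=O_j\xi_{\alpha^-},\quad g_\alpha=G_j\xi_{\alpha^-}/\sqrt n,
\end{equation}
where $w_\alpha$ is its noise vector. At time zero, put $w_\alpha=\xi_\alpha$. We call $o_\alpha,g_\alpha,w_\alpha$ \emph{atoms}, and we omit the $g_\alpha$ when $\eta=0$. There are $d\le4MNT$ atoms. Order them by rollout, then by time, and then as $o,g,w$.

For atoms $v,v'$, let $W_{vv'}=(\langle v,v'\rangle-n\mathbf 1\{v=v'\})/\sqrt n$. Then $H=F^\top WF$, where $F$ holds the coefficients in \eqref{eq:atoms} and has orthonormal columns. Define a symmetric matrix $Y$ by
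\[
Y_{vv'}=\begin{cases}W_{vv'}-H_{\alpha^-\alpha'^-}, & (v,v')=(o_\alpha,o_{\alpha'})\text{ or }(g_\alpha,g_{\alpha'}),\text{ with }\alpha,\alpha'\text{ in one cluster},\\ W_{vv'}, & \text{otherwise}.\end{cases}
\]
Because $O_j$ is orthogonal, $Y$ vanishes at all pairs $(o_\alpha,o_{\alpha'})$ within a cluster. Call its other entries \emph{free}. We obtain
\begin{equation}\label{eq:lin}
H=\mathcal SH+F^\top YF .
\end{equation}
Here $(\mathcal SH)_{\alpha\alpha'}=\rho_{st}H_{\alpha^-\alpha'^-}$ if $\alpha,\alpha'$ are in one cluster at times $s,t\ge1$, and it is zero otherwise. The map $\mathcal S$ does not increase the Frobenius norm, and $\mathcal S^{T+1}=0$. Thus $H$ and $W$ are linear functions of $Y$, and
\begin{equation}\label{eq:norms}
\|H\|_F\le(T+1)\|Y\|_F,\qquad\|W\|_F\le\|Y\|_F+\sqrt2\|H\|_F .
\end{equation}
The same holds for any initial segment of the atoms, with $H$ restricted to the states whose atoms all lie in that segment.

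Let $\QQ_\cC$ make the free entries independent, with law $\cN(0,1)$ above the diagonal and $\cN(0,2)$ on it. The variables $(F^\top YF)_{\alpha\alpha'}$ are then independent over unordered pairs of states. For $\alpha\ne\alpha'$ in different clusters, the variance is $1$. Within a cluster the $(o,o)$ term is missing, so the variance is $1-(1-\eta^2)^2a_s^2a_t^2=\sigma_{st}^2$. Together with \eqref{eq:lin}, this proves (a).

\begin{prop}\label{prop:density}
Let $\beta\ge d^2$ and $n\ge C\beta$, and consider any initial segment of the atoms. On the set $\{\|Y\|_F^2+\|H\|_F^2\le\beta\}$, the densities of the free entries satisfy
\[
\Big|\log\frac{d\PP_\cC}{d\QQ_\cC}\Big|\le\frac{C\beta^{3/2}}{\sqrt n}.
\]
\end{prop}

\begin{proof}
Put $\kappa=2\sqrt{\beta/n}$, which we may take to be smaller than any fixed constant. All implied constants below are universal. By \eqref{eq:norms}, on the stated set the Gram matrices of the atoms and of the states, divided by $n$, are within $\kappa$ of the identity.

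We reveal one atom $v$ at a time and examine its new free entries $y$. Write $v=Vc+\tau e$ as in \eqref{eq:cond}, with $z=\xi_{\alpha^-}$, and put $h=Z^\top z/\sqrt n$. For a noise atom, take $V$ and $h$ empty, $\tau=1$, and $e$ Gaussian. Let $\omega=d+\|y\|^2+\|h\|^2$. The vector $h$ is part of a row of $H$, so $\omega\le2\beta\le\kappa^2n$. We show that the conditional log-density of $y$ is within $O(\kappa\omega)$ of its value under $\QQ_\cC$.

Since $\sqrt n\,c=(Z^\top Z/n)^{-1}h$ and $n\tau^2=\|z\|^2-\|Zc\|^2$, we have
\begin{equation}\label{eq:c}
\|\sqrt n\,c-h\|\le2\kappa\|h\|,\qquad\|Zc\|^2\le2\|h\|^2,\qquad\tau=1+O(\kappa).
\end{equation}

\emph{Off-diagonal entries.} Let the $k$ columns of $U$ be the earlier atoms that form a free pair with $v$. Let $\Pi$ be the projector onto $\mathrm{range}(V)^\perp$ for an $o$-atom, and the identity otherwise. The polar decomposition of $\Pi U$ expresses the off-diagonal part of $y$ as
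\begin{equation}\label{eq:y}
y^\circ=\mu+Je',\qquad J=\tau\,(U^\top\Pi U/n)^{1/2},
\end{equation}
where $e'$ consists of $k$ orthonormal coordinates of $e$.

For a noise atom, $\mu=0$. For an $o$-atom, $\mu=(U^\top V/n)\sqrt n\,c$, and $\|U^\top V/n\|\le\kappa$ because $U$ and $V$ share no atom. For a $g$-atom, $\mu=(U^\top V/n)\sqrt n\,c-\iota h$, where $\iota$ is the coordinate embedding with $V=U\iota$, and $\|U^\top V/n-\iota\|\le\kappa$. In every case \eqref{eq:c} gives $\|\mu\|=O(\kappa\|h\|)$ and $\|J-I\|=O(\kappa)$. Hence
\[
\log\det J=O(\kappa d),\qquad\|e'\|^2=\|y^\circ\|^2+O(\kappa\omega).
\]
If $e$ is Gaussian, then $e'\sim\cN(0,I_k)$. Otherwise, with $\nu=\operatorname{rank}\Pi$, the density of $e'$ is
\begin{equation}\label{eq:sphere}
(\pi n)^{-k/2}\,\frac{\Gamma(\nu/2)}{\Gamma((\nu-k)/2)}\Big(1-\frac{\|e'\|^2}{n}\Big)_+^{(\nu-k-2)/2}.
\end{equation}
Here $\nu-k\ge n-d$. By \eqref{eq:gamma} and Taylor expansion, \eqref{eq:sphere} is the standard Gaussian density times $\exp(O(\omega^2/n))$, and $\omega^2/n\le\kappa\omega$. So the density of $y^\circ$ is the $\cN(0,I_k)$ density times $\exp(O(\kappa\omega))$.

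\emph{The diagonal entry.} This is free only for $g$-atoms and noise atoms. For these, $\|v\|^2=\|v_U\|^2+\tau^2\chi^2_{n-k}$, where $v_U$ is the projection of $v$ onto $\mathrm{range}(U)$. The chi-square variable is independent of $y^\circ$, and $\|v_U\|^2\le2\|U^\top v\|^2/n=O(\|y^\circ\|^2+\|h\|^2)$. Put $u=(\chi^2_{n-k}-(n-k))/\sqrt{n-k}$. The diagonal entry is
\begin{equation}\label{eq:diag}
y^\bullet=\frac{\|v\|^2-n\tau^2-\|Zc\|^2}{\sqrt n}=(1+O(\kappa))\,u+O\Big(\frac{d+\|y^\circ\|^2+\|h\|^2}{\sqrt n}\Big).
\end{equation}
The slope and the intercept depend only on $y^\circ$ and the past. The intercept is $O(\kappa\sqrt\omega)$, so $u^2=(y^\bullet)^2+O(\kappa\omega)$. For $|u|\le\frac12\sqrt{n-k}$, Stirling's formula gives the density of $u$ as
\[
(4\pi)^{-1/2}\exp\big(-u^2/4+O((1+|u|^3)/\sqrt n)\big).
\]
As $|u|=O(\sqrt\omega)$, the conditional density of $y^\bullet$ is the $\cN(0,2)$ density times $\exp(O(\kappa\omega))$.

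These conditional laws depend on the past only through its Gram matrix, which is a function of the earlier free entries. Their product is therefore the joint density. Summing over atoms, $\sum\omega\le d^2+\|Y\|_F^2+2\|H\|_F^2\le3\beta$. The total error is $O(\kappa\beta)$.
\end{proof}

\paragraph{Proof of (b).} Put $\beta_0=C_1x$ for a large universal $C_1$, and put $\beta=15T^2\beta_0$. Note that $x\ge d^2$. By \eqref{eq:norms} and Proposition \ref{prop:density}, if $n\ge CT^6x^3$, the two densities agree within a factor of $2$ on $\{\|Y\|_F^2\le3\beta_0\}$, for every initial segment. It remains to show that $\{\|Y\|_F^2>\beta_0\}$ has probability at most $e^{-x}$ under both laws.

Under $\QQ_\cC$, the variable $\|Y\|_F^2/2$ is chi-square with at most $x$ degrees of freedom. The probability is thus at most $e^{-2x}$ when $C_1\ge16$.

Under $\PP_\cC$, consider the first atom at which $\|Y\|_F^2$ exceeds $\beta_0$. If its new entries satisfy $\|y\|^2\le\beta_0$, then $\|Y\|_F^2\le3\beta_0$ at that moment. These events are disjoint over atoms, so their total probability is at most $2e^{-2x}$.

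Otherwise $\|y\|^2>\beta_0$, while the past satisfies $\|Y\|_F^2\le\beta_0$. Given such a past, \eqref{eq:y} holds with $\|\mu\|=O(\beta/\sqrt n)\le1$ and $\|J\|\le2$. By \eqref{eq:gamma} and \eqref{eq:sphere}, the density of $e'$ is at most $(2\pi)^{-k/2}e^{-\|e'\|^2/4}$, so $\EE e^{\|e'\|^2/8}\le2^k$. Markov's inequality and the chi-square tails show that $\|e'\|^2\le32x$ and $u^2\le Cx$, except with probability $3e^{-3x}$. On that event the intercept in \eqref{eq:diag} is at most $1$ in absolute value, and $\|y\|^2\le\beta_0$ for large $C_1$. The total probability is at most $2e^{-2x}+3de^{-3x}\le e^{-x}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We prove both bounds under $\QQ_\cC$ and then apply Lemma \ref{lem:compare} with $x=16(MNT)^2+2E$.

\paragraph{The affinity of $P$ and $Q$.} Let $R$ be the covariance of $P$, with eigenvalues $r_k$, and put $\theta_k=(r_k-1)/(r_k+1)$. Gaussian integration gives
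\[
-2\log\int\sqrt{dP\,dQ}=\log\det\frac{I+R}2-\frac12\log\det R=-\frac12\sum_k\log(1-\theta_k^2).
\]
The matrix $R$ splits over the diagonals $s-t=\text{const}$. On each one, $R=\Phi^{-1}\Sigma^2\Phi^{-\top}$, where $\Sigma=\operatorname{diag}(\sigma_{st})$ and $\Phi$ is unit lower bidiagonal with subdiagonal entries $-\rho_{st}$. Thus $\det R=\prod\sigma_{st}^2$ and $\det(I+R)=\det(\Phi\Phi^\top+\Sigma^2)$. The last matrix is tridiagonal, with diagonal entries $1+\rho_{st}^2+\sigma_{st}^2$ and off-diagonal entries $-\rho_{st}$. Its elimination pivots are the $p_{st}$ of Definition \ref{def:D}. Therefore
\begin{equation}\label{eq:aff}
\int\sqrt{dP\,dQ}=e^{-D_T/2},\qquad\sum_k\theta_k^2\le2D_T .
\end{equation}

\paragraph{Lower bound.} Take $\cC\in\mathcal P$ with clusters of sizes $m+1$ and $m$. Move one system from the first to the second to obtain $\cC'\in\mathcal P$. Then $mN^2$ blocks change from $P$ to $Q$, and $mN^2$ change from $Q$ to $P$. Let $q$ and $q'$ be the two densities of these blocks, and let $\ell=\log(q/q')$. By \eqref{eq:aff}, $\bar q=e^E\sqrt{qq'}$ is a probability density.

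Under $\bar q$, the mean of $\ell$ is zero by symmetry. In the eigenbasis of $R$, the coordinates of each block are independent with variances $2r_k/(1+r_k)$. Each contributes $\pm\theta_k\chi_1^2$ to $\ell$, up to a constant. Hence $\operatorname{Var}_{\bar q}\ell=4mN^2\sum_k\theta_k^2\le8E$. By Jensen's inequality,
\[
\int\min(q,q')=e^{-E}\,\EE_{\bar q}\,e^{-|\ell|/2}\ge e^{-E-\sqrt{2E}} .
\]
Every rule errs with at least half this probability under $\QQ_\cC$ or $\QQ_{\cC'}$. Since $e^{-x}\le\frac14e^{-E-\sqrt{2E}}$, Lemma \ref{lem:compare} gives the stated lower bound.

\paragraph{Upper bound.} For distinct $\cC,\cC'\in\mathcal P$, let $\delta$ be the number of pairs of systems that are together in exactly one of them. Apply Markov's inequality to the square root of the likelihood ratio. By \eqref{eq:aff}, the $\QQ_\cC$-probability that $\cC'$ scores at least as high as $\cC$ is at most $e^{-N^2D_T\delta/2}=e^{-E\delta/(2m)}$.

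We claim that $\delta\ge2m$. By symmetry, it suffices to find $m$ pairs that are together in $\cC$ and apart in $\cC'$. Both partitions have $K$ clusters, so $\cC'$ splits some cluster of $\cC$. A split cluster of size greater than $m$ gives at least $m$ such pairs. Two split clusters give at least $2\max(m-1,1)\ge m$. In the remaining case, the only split cluster has size $m$. The other $K-1$ clusters then meet at most $K-1$ clusters of $\cC'$. Some cluster of $\cC'$ is a proper subset of the split one and has fewer than $m$ members, which is impossible.

Next we count partitions. Call $i\in\cC_a\cap\cC'_b$ \emph{settled} if $|\cC_a\cap\cC_b'|>\frac12\max(|\cC_a|,|\cC_b'|)$. An unsettled system belongs to $|\cC_a\triangle\cC_b'|\ge m/2$ disagreeing pairs, so at most $k=\lfloor4\delta/m\rfloor$ systems are unsettled. The index pairs $(a,b)$ of the settled systems form a partial matching. After relabeling, $\cC'$ is thus obtained from $\cC$ by reassigning at most $k$ systems. There are at most $(MK)^k$ such partitions.

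Since $k\ge8$ and $\delta\ge km/4$, LR fails under $\QQ_\cC$ with probability at most
\[
\min\Big\{1,\ \sum_{k\ge8}\big(MKe^{-E/8}\big)^k\Big\}\le(2MK)^8e^{-E}.
\]
For the last step, sum the series if $MKe^{-E/8}\le\frac12$; otherwise the right side exceeds one. Lemma \ref{lem:compare} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:growth}}\label{app:growth}

Induction gives $1\le p_{st}\le3$, so $D_T=V_T+O(T^2)$. If $\eta=0$, then $\sigma_{st}^2=1-(1-1/\gamma_s)(1-1/\gamma_t)$ lies between $1/\gamma_{\min(s,t)}$ and $2/\gamma_{\min(s,t)}$. Hence
\[
V_T=\frac12\sum_{k=1}^T(2T-2k+1)\log\gamma_k+O(T^2).
\]
For $\lambda>1$ we have $\log\gamma_k=2k\log\lambda+O(1)$, which gives (a). For $\lambda=1$ we have $\gamma_k=k+1$, which gives (b).

In case (c), $\sigma_{st}\ge\sigma>0$, and $(\rho_{st},\sigma_{st})\to(\rho,\sigma)$ as $\min(s,t)\to\infty$. All pivots lie in $[1+\sigma^2,3]$. On this interval, $p\mapsto S-\rho^2/p$ is a strict contraction with fixed point $p_\infty=\frac12(S+\sqrt{S^2-4\rho^2})$. The maps defining $p_{st}$ converge to it uniformly, so $p_{st}\to p_\infty$ as $\min(s,t)\to\infty$. The summands of $D_T$ are bounded, and averaging gives the limit. It is positive because $p_\infty>1+\sigma^2\ge2\sigma$. \qed

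\subsection{Proof of Theorem \ref{thm:pair}}\label{app:pair}

It suffices to bound the probability of a wrong decision for one pair of systems and take a union bound.

\paragraph{Systems in the same cluster.} Let $\alpha$ and $\alpha'$ be states of the two systems at times $s$ and $t$. By orthogonality,
\[
\sqrt n\,\sigma_{st}\varepsilon_{st}=a_sb_t\langle o_\alpha,w_{\alpha'}\rangle+b_sa_t\langle w_\alpha,o_{\alpha'}\rangle+b_sb_t\langle w_\alpha,w_{\alpha'}\rangle ,
\]
where terms with the factor $a_0=0$ are absent. Given $O_j$, these atoms are independent standard Gaussian vectors. The squared coefficients sum to $\sigma_{st}^2$. So $\EE e^{\pm\varepsilon_{st}}=\prod_{k=1,2}(1-\varsigma_k^2/n)^{-n/2}$, where the $\varsigma_k$ are the singular values of the normalized $2\times2$ coefficient matrix and $\varsigma_1^2+\varsigma_2^2=1$. This expectation is at most $e$. Some residual therefore exceeds $\vartheta$ in absolute value with probability at most $6L^2e^{-\vartheta}$.

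\paragraph{Systems in different clusters.} Their $n\times L$ normalized state matrices are independent and rotationally invariant. Let $\Lambda$ and $\Lambda'$ be their Gram matrices divided by $n$. The $L\times L$ matrix of cross entries of $H$ is distributed as $\Lambda^{1/2}(\sqrt nX)\Lambda'^{1/2}$, where $X$ is an independent $L\times L$ corner of a Haar orthogonal matrix. For $n\ge2L+1$, the density of $X$ on $\{\|X\|\le1\}$ is \citep[Chapter 7]{eaton}
\[
\pi^{-L^2/2}\prod_{k=0}^{L-1}\frac{\Gamma((n-k)/2)}{\Gamma((n-k-L)/2)}\;\det(I-X^\top X)^{(n-2L-1)/2}.
\]
By \eqref{eq:gamma}, the density of $\sqrt nX$ is at most $(2\pi)^{-L^2/2}$. The map from the cross entries to the residuals is triangular, so the region in which PT links the pair has volume $(2\vartheta)^{L^2}e^{-N^2V_T}$. The probability of a link is therefore at most
\begin{equation}\label{eq:link}
\vartheta^{L^2}e^{-N^2V_T}\big(\EE(\det\Lambda)^{-L/2}\big)^2 .
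\end{equation}

\paragraph{A negative moment.} Order the $L$ states of one system by rollout and then by time. Let $\sqrt n\,\delta_\alpha$ be the distance from $\xi_\alpha$ to the span of the earlier states, so that $\det\Lambda=\prod_\alpha\delta_\alpha^2$. Put $k=n-2L$ and $\bar q=L(T+1)$. We claim that for a state at time $t$ and $0<q\le\bar q$,
\begin{equation}\label{eq:neg}
\EE[\delta_\alpha^{-q}\mid\text{atoms of earlier states}]\le\delta_{\alpha^-}^{-a_t^2q}\,e^{3\bar q^2/n},
\end{equation}
where the first factor on the right is $1$ if $t=0$.

For $t\ge1$, \eqref{eq:cond} gives $\xi_\alpha=a_t(Vc+\tau e)+b_tw_\alpha$. All columns of $Z$ precede $\xi_{\alpha^-}$, so $\tau\ge\delta_{\alpha^-}$. Let $\Pi$ project onto a $k$-dimensional subspace orthogonal to $V$ and to all earlier states. Then
\[
n\delta_\alpha^2\ge\Psi:=\|a_t\tau\Pi e+b_t\Pi w_\alpha\|^2 .
\]
For $u>0$, integrating out $w_\alpha$ gives
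\[
\EE e^{-u\Psi}=(1+2ub_t^2)^{-k/2}\,\EE\exp\Big(-\frac{ua_t^2\tau^2\|\Pi e\|^2}{1+2ub_t^2}\Big).
\]
Write $\|\Pi e\|^2=n\zeta$, and let $\nu\le n$ be the dimension of $\mathrm{range}(V)^\perp$. For an independent $\chi^2_\nu$, the product $\zeta\chi_\nu^2$ has law $\chi_k^2$. By Jensen's inequality, replacing $n\zeta$ by $\zeta\chi^2_\nu$ can only increase the last expectation. Thus the Laplace transform of $\Psi$ is at most that of $(a_t^2\tau^2+b_t^2)\chi_k^2$.

The function $\Psi^{-q/2}$ is a positive mixture of the functions $e^{-u\Psi}$, so the same comparison holds for negative moments. By \eqref{eq:gamma}, $\EE(\chi_k^2)^{-q/2}\le(k-q-2)^{-q/2}\le(n-3\bar q)^{-q/2}$. Also $a_t^2\tau^2+b_t^2\ge\tau^{2a_t^2}$ by the weighted AM--GM inequality. Since $n\ge6\bar q$, we have $(1-3\bar q/n)^{-q/2}\le e^{3\bar q^2/n}$, and \eqref{eq:neg} follows. For $t=0$, the same bound holds with $\Psi\sim\chi^2_k$.

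Now apply \eqref{eq:neg} to $\prod_\alpha\delta_\alpha^{-L}$, from the last state backwards. Within a rollout, the exponent starts at $L$ and changes from $q$ to $L+a_t^2q$, so it never exceeds $\bar q$. Hence $\EE(\det\Lambda)^{-L/2}\le e^{3L\bar q^2/n}$. Substituting into \eqref{eq:link} proves the finite-sample bound.

For the asymptotic form, Proposition \ref{prop:growth} gives $V_T\sim\frac13T^3\log\lambda$. Both $L^2\log\vartheta$ and $L^3T^2/n$ are $o(T^3)$. \qed

\subsection{Proof of Corollary \ref{cor:cube}}\label{app:cube}

At horizon $\lceil(1+\epsilon)T^\star\rceil$, Theorem \ref{thm:pair} bounds the failure probability by $M^{2-2(1+\epsilon)^3+o(1)}$. This proves (a).

For (b), longer rollouts can only help, so take $T=\lfloor(1-\epsilon)T^\star\rfloor$. First consider just two systems. Use the subscript $1$ when they share a cluster and $0$ when they do not. Put $\beta=T^2\min(T,n/T^2)^{1/2}$. The number of atoms is $d=O(T)$, so $d^2=o(\beta)$, $\beta=o(n)$, and $\beta=o(T^3)$. We show that, uniformly over functions $f$ of $H$ with values in $[0,1]$,
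\begin{equation}\label{eq:two}
\PP_1f\le o(1)+e^{N^2V_T+O(\beta)}\,\PP_0f .
\end{equation}

\emph{From $\PP_1$ to $\QQ_1$.} Given the common matrix $O$, the atoms are jointly Gaussian, each with covariance $I_n$. Two distinct atoms have cross-covariance $\theta O^k$ for some $|\theta|\le1$ and $1\le|k|\le T$. Their inner product has conditional mean $\theta\operatorname{tr}O^k$ and conditional variance at most $2n$. For $n\ge4|k|$, we have $\EE(\operatorname{tr}O^k)^2\le|k|+1$ \citep{de}. Hence $\EE\|W\|_F^2\le3d^2$.

Since $\eta=0$, both $\|Y\|_F$ and $\|H\|_F$ are at most $\|W\|_F$. By Markov's inequality, the set $\{\|Y\|_F^2+\|H\|_F^2\le\beta\}$ has $\PP_1$-probability $1-o(1)$. Let $\mathcal G$ be its image under $Y\mapsto H$. Proposition \ref{prop:density} gives $\PP_1f\le o(1)+e^{O(\beta)}\QQ_1(f\mathbf 1_{\mathcal G})$.

\emph{From $\QQ_1$ to $\QQ_0$.} The likelihood ratio of $H$ is a product of $N^2$ factors $dP/dQ$. By \eqref{eq:res}, it is at most $\exp(N^2V_T+\|H\|_F^2/2)$, and $\|H\|_F^2\le\beta$ on $\mathcal G$.

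\emph{From $\QQ_0$ to $\PP_0$.} Each $H\in\mathcal G$ has a preimage of squared norm at most $\beta$ under the linear map for separate clusters. To construct it, keep the within-system entries of a $Y$ that witnesses $H\in\mathcal G$. For the cross entries use $FH_\times F^\top$, where $H_\times$ is the cross part of $H$.

The law $\QQ_0$ is isotropic for the Frobenius norm on the free entries. Given $H$, the matrix $Y$ is thus the minimum-norm preimage plus an orthogonal Gaussian term of mean squared norm at most $2d^2$. For $H\in\mathcal G$, it follows that $\|Y\|_F^2+\|H\|_F^2\le6\beta$ with conditional probability at least $\frac12$. Proposition \ref{prop:density} now gives $\QQ_0(f\mathbf 1_{\mathcal G})\le2e^{O(\beta)}\PP_0f$. This proves \eqref{eq:two}.

Return to $M$ systems and fix a rule. For a pair $\{i,i'\}$, let $\cC^{ii'}$ be the partition whose only non-singleton cluster is that pair. Let $f_{ii'}$ be the probability that the rule outputs $\cC^{ii'}$, given the Gram matrix of these two systems. This function is the same under $\cC^{ii'}$ and under the partition into singletons. Indeed, the Gram matrix is sufficient for the pair, and the other systems are independent of the pair and have the same law in both cases.

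Under the partition into singletons, the different outputs are disjoint events, so $\sum_{i<i'}\PP_0f_{ii'}\le1$. By \eqref{eq:two}, the success probability averaged over all $\cC^{ii'}$ is at most
\[
o(1)+\binom M2^{-1}e^{N^2V_T+O(\beta)}=o(1)+M^{2(1-\epsilon)^3-2+o(1)}\to0 .
\]
Some partition $\cC^{ii'}$ has success probability at most this average. \qed

\end{document}
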